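# The Price of Proper Learning in Contextual Bandits with Two-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Eldowa and Gaillard (2026) showed that comparing two actions per round yields $\tilde O(\sqrt T)$ regret in contextual bandits with non-convex Lipschitz losses, provided that the action dimension $d$ and the entropy exponent $p$ of the policy class satisfy $d+p\le2$. Their generic algorithm pairs the two actions after seeing the context. We show that this is necessary. For proper learners, which pick two policies before the context arrives, the worst-case minimax regret with scalar actions is $\tilde\Theta(T^{3/5})$ throughout this regime. More generally, we determine the exponent for all $d,p>0$ through a lower bound and a matching algorithm. It is the largest of three terms, and it agrees with that of Eldowa and Gaillard exactly when $p\ge2$. We also show that their rate is optimal for unrestricted learners.

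## 1 Introduction

In an A/B test, a platform installs two policies, waits for users to arrive, and compares the outcomes. The policies are chosen before the context is known. When only one policy is deployed, this restriction is harmless for the standard regret bounds, since EXP4 can sample its policy in advance (Auer et al., 2002). With two policies the situation is less clear. A second observation helps most when the two actions are close, and which policies play close actions depends on the context.

**Setting.** We use the model of Eldowa and Gaillard (2026). The actions form a metric space $(\mathcal A,\rho)$ of diameter at most $1$, and $\Pi$ is a known class of maps from a context set to $\mathcal A$. An oblivious adversary fixes contexts $x_t$ and $1$-Lipschitz losses $\ell_t$. In round $t$, the learner plays $A_{t,1}$ and $A_{t,2}$ and receives $\ell_t(A_{t,1})-\ell_t(A_{t,2})$. Its regret is
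$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\frac{\ell_t(A_{t,1})+\ell_t(A_{t,2})}2-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t)).$$
An unrestricted learner sees $x_t$ first. A *proper* learner first deploys $f_{t,1},f_{t,2}\in\Pi$, drawn from any joint distribution. It then sees $x_t$ and plays $A_{t,i}=f_{t,i}(x_t)$. Our lower bounds also cover *$m$-point learners*, which play $m$ actions, see all $m$ losses, and pay their mean.

Suppose that $\mathcal A$ has covering numbers $O(\epsilon^{-d})$. We say that $\Pi$ has *entropy exponent* $p$ if its log-covering numbers in the sup metric are $O(\epsilon^{-p})$. Eldowa and Gaillard obtain regret $\tilde O(T^{1-1/((d+p)\vee2)})$ on doubling action spaces. Their generic algorithm draws both policies from the current distribution, but couples them using $x_t$. Their algorithm for Lipschitz policies needs no such step: its actions have the same law as those of two leaves of its tree sampled in advance below a common ancestor. We ask whether the generic algorithm can be freed from the context in the same way, and at what cost.

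**Contributions.** Let $\bar d=d\wedge2$, and let $D=D(d,p)$ be the largest of
$$D_1=d+p,\qquad D_2=d+\bar d+p\Big(1-\frac{\bar d}2\Big),\qquad D_3=\frac{6-\bar d}{3-\bar d}.\tag{1}$$

- *A generic lower bound (Section 2).* We construct policy classes in which a proper learner compares nearby actions only by coincidence. The resulting bound holds on every regular $d$-dimensional action space.

- *Concrete rates (Section 3).* For all $d,p>0$, some fixed class with entropy exponent $p$ forces regret $\tilde\Omega(T^{1-1/D})$ on every proper learner. Since $D>2$, none of the generic $\sqrt T$ guarantees survives. We also prove that the bound of Eldowa and Gaillard is optimal for unrestricted learners, up to a constant factor when $d+p\ne2$.

- *A matching proper algorithm (Section 4).* For every class with entropy exponent $p$, an explicit proper algorithm has regret $\tilde O(T^{1-1/D})$. Properness therefore leaves the worst-case exponent unchanged if and only if $p\ge2$.

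These rates concern the worst class of a given entropy, and particular classes can be easier. We do not optimize logarithmic factors, and the algorithm is not computationally efficient in general.

| Learner | $D$ in $T^{1-1/D}$ | $d=p=1$ | $d=1$, finite class | $d=2$, finite class |
|---|---|---|---|---|
| One point (EXP4 on a cover) | $d+p+2$ | $T^{3/4}$ | $T^{2/3}$ | $T^{3/4}$ |
| **Two points, proper (Theorems 3 and 5)** | **see (1)** | $T^{3/5}$ | $T^{3/5}$ | $T^{3/4}$ |
| Two points (Eldowa and Gaillard, 2026) | $(d+p)\vee2$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |

*Table 1: Regret up to logarithmic factors. Finite classes have polynomially many policies in $T$. We prove matching lower bounds for the last two rows.*

**Relation to previous work.**

- *Two-point feedback.* The closest work is that of Eldowa and Gaillard (2026), which proves upper bounds only. It extends the non-contextual results of Eldowa et al. (2026), where properness is no restriction. Zuo (2026) obtains $\tilde O(\sqrt T)$ regret with expert advice on an ordered action set, when the monotone components of the loss are observed. His learner also pairs its actions after seeing the advice.

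- *Proper learning.* Marinov (2026) uses the same notion of properness with one-point feedback, and shows that it rules out small-loss bounds. That lower bound is of order $\sqrt T$. Here properness changes the minimax exponent itself. We know of no earlier study of proper two-point learners against general policy classes.

- *Techniques.* Our lower bounds use the tent functions of Kleinberg et al. (2008) and a multiscale form of the shared noise of Gerchinovitz and Lattimore (2016). Hiding a good policy behind random-looking labels is in the spirit of Marinov and Zimmert (2021). Lemma 9 is related to work on bounded independence plus noise (Haramaty et al., 2018) and on noisy decision trees (Girish et al., 2021).

  Our algorithm uses a policy tree (Cesa-Bianchi et al., 2017; Eldowa and Gaillard, 2026), the nested entropy of Martin et al. (2022), and the sampling rule of Eldowa et al. (2026). Deriving an estimator from a convex program follows Donoho (1994) and Lattimore and Szepesvári (2020). The main new step is Lemma 12, whose proof applies the greedy spanner argument of Althöfer et al. (1993) to random comparisons.

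**Notation.** We write $B(a,R)$ for a closed ball and set $\mathrm{tent}_{z,R}(a)=(R-\rho(z,a))_+$. An *$s$-net* is a maximal set with pairwise distances greater than $s$, so every point is within $s$ of it. The symbol $\lesssim$ hides constants independent of $T$, and tildes also hide powers of $\ln T$.

## 2 A Generic Lower Bound

We first build a finite block of policies. We then describe the hard instances and state the bound that they yield.

### 2.1 Regular action spaces and a block of policies

**Assumption 1.** *There are $d>0$ and $\kappa\ge1$ such that, for all $0<s\le R\le1$, every $s$-net $\mathcal N$ of $\mathcal A$, and every $a\in\mathcal A$,*
$$\kappa^{-1}(R/s)^d\le|\mathcal N\cap B(a,R)|\le\kappa(R/s)^d.$$

This is Ahlfors regularity in counting form. It holds for $[0,1]^d$ with the sup norm. It also holds, with $d=1/\alpha$, for $[0,1]$ with the metric $|a-b|^\alpha$, which corresponds to $\alpha$-Hölder losses.

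Set $\gamma=(2\kappa^2)^{-1/d}$ and define the shell $\mathcal N(a,R)=\{z\in\mathcal N:\gamma R<\rho(a,z)\le R\}$. Subtracting the two bounds in the assumption gives
$$|\mathcal N(a,R)|\ge\frac{(R/s)^d}{2\kappa}\qquad\text{whenever }s\le\gamma R.\tag{2}$$

Fix $o\in\mathcal A$, integers $n\ge1$ and $1\le k\le2^n$, and radii $0<r\le\tau\le1$. Let $\mathcal S$ be a family of $2^{nk}$ functions $\chi:[2^n]\to\{\pm1\}$, counted with multiplicity, whose random member takes independent uniform values at any $k$ distinct points. The standard example reads one bit of a random polynomial of degree less than $k$ over $\mathbb F_{2^n}$.

A context is a tuple $x=(t,(a_i,b_i)_{i\in[4^n]})$ with $t\in[2^n]$, $a_i,b_i\in B(o,\tau)$, and $\rho(a_i,b_i)\le r$. The *block* $\Pi(n,k,\tau,r)$ consists of the constant policy $o$ and the policies
$$\pi_{i,\chi}(x)=\begin{cases}a_i&\text{if }\chi(t)=1,\\ b_i&\text{otherwise,}\end{cases}\qquad i\in[4^n],\ \chi\in\mathcal S.$$
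We call $i$ the *index* of $\pi_{i,\chi}$. Policies with the same index are within distance $r$ of each other.

### 2.2 Hard instances and regret lower bound

Fix a scale $s\le\gamma r/2$ and a probability $\theta$. Let $\mathcal N$ be an $s$-net containing $o$. We call the points of $S=\mathcal N(o,\tau/2)$ *sites*, and we set $K=|S|$.

The context $x_t$ has time stamp $t$. Each index $i$ is *active* with probability $\theta$, independently across indices and rounds. If $i$ is inactive, then $a_{t,i}=b_{t,i}=o$. If it is active, then $a_{t,i}$ is uniform on $S$ and $b_{t,i}$ is uniform on $\mathcal N(a_{t,i},r/2)$.

For the losses, fix $2^{-j}$-nets $\mathcal N_j$, let $M=2^{d+2}\kappa(n+2)$, and set
$$\ell_t=-\frac12\sum_{z\in\mathcal N}y_{t,z}\,\mathrm{tent}_{z,s/2}+\frac1M\sum_{j=1}^{n+2}\sum_{z\in\mathcal N_j}\xi_{t,j,z}\,\mathrm{tent}_{z,2^{1-j}}.\tag{3}$$
The variables $\xi_{t,j,z}$ are independent, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Under the law $P_0$, the $y_{t,z}$ are independent uniform signs. Under $P_i$, we also draw $\chi\in\mathcal S$ once, and we overwrite the sign at $a_{t,i}$ by $\chi(t)$ whenever $i$ is active. The policy $\pi_{i,\chi}$ thus visits its site exactly when the sign there is favourable.

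**Theorem 2.** *Under Assumption 1, there is $c=c(d,\kappa)>0$ with the following property. Suppose that $T\le2^n$, $m\le2^n/16$, $16\le k\le2^n$, $2^{-n}\le s\le cr$, $\theta\in(0,1]$, and*
$$Tm^2\theta^2s^{d+2}\big(r^{-2}+\theta s^{\bar d-2}\big)\le c\,k\,\tau^{2d}n^{-3}.\tag{4}$$
*Then every proper $m$-point learner for $\Pi(n,k,\tau,r)$ has $\mathrm{Reg}_T\ge\theta sT/16$ on some oblivious sequence.*

The proof is in Appendix A. Condition (4) can be read as follows. A deployed policy hits the hidden site with probability about $\theta^2s^d$. It then gains information about $(s/R)^2$, where $R$ is the distance to the nearest other played action. The learner can arrange $R\approx r$ by deploying two policies with the same index. Any smaller $R$ requires a coincidence, which accounts for the second term in the parentheses. Finally, $k$-wise independence hides the index until the total information is of order $k$.

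## 3 A Concrete Rate

To obtain one class for all horizons, fix $p>0$ and take the blocks with
$$n\ge1,\qquad1\le k\le2^n,\qquad\tau=n^{-1/p},\qquad r=(nk)^{-1/p}.$$
Give them disjoint context sets, and let each policy play $o$ outside its own block. The union $\Pi^\star$ has entropy exponent $p$.

There are two ways to balance the terms of (4), up to logarithms.

- In the *dense* instance, $\theta\approx1$ and $r\approx s^{1-\bar d/2}$. This gives $D_2$.
- In the *sparse* instance, $r\approx1$ and $\theta\approx s^{2-d}$. Policies rarely leave $o$, so two of them rarely leave it together. This gives $D_3$.

**Theorem 3.** *Under Assumption 1, fix $p>0$ and $m\ge2$. There is a class with entropy exponent $p$, independent of $T$, against which every proper $m$-point learner has worst-case regret $\tilde\Omega(T^{1-1/D})$.*

The remaining term $D_1$ does not rely on properness.

**Proposition 4.** *Under the same conditions, there is a class with entropy exponent $p$ against which every $m$-point learner, proper or not, has worst-case regret $\Omega(T^{1-1/((d+p)\vee2)})$.*

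Both results are proved in Appendix B. We spell out two cases, which are tight by the next section.

**Scalar actions.** For $\mathcal A=[0,1]$, the proper rate is
$$T^{3/5}\ \text{ if }p\le1,\qquad T^{(2+p)/(4+p)}\ \text{ if }1\le p\le2,\qquad T^{p/(p+1)}\ \text{ if }p\ge2.$$
Reducing $p$ below $1$ brings no further gain.

**Dimension at least two.** Here $D=d+(p\vee2)$, whereas unrestricted learners have $(d+p)\vee2$.

## 4 A Matching Proper Algorithm

In this section we only assume that $\mathcal A$ has covering numbers $O(\epsilon^{-d})$, and that the log-covering numbers of $\Pi$ are at most $C_\Pi\epsilon^{-p}$, with $d>0$ and $p\ge0$.

### 4.1 Hierarchical partitions and loss estimates

Fix $L\ge1$ and set $r_j=2^{2-j}$. In a totally bounded space of diameter at most $1$, choose a $2^{-j}$-net for each $j=0,\dots,L$. Map every point to a nearest point of the finest net, and every net point to a nearest point of the next coarser net. The fibres form nested partitions. Level $0$ has one cell. The cells of level $j$ have diameter at most $r_j$, and their number is at most the covering number at scale $2^{-j-1}$.

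Apply this construction to $\Pi$. Let $\Pi_L\subseteq\Pi$ be the finest net, and let $\mathcal V_0,\dots,\mathcal V_L$ be the induced partitions of $\Pi_L$. The last one consists of singletons. Cells at different levels are treated as distinct nodes of a tree.

The learner maintains a distribution $q_t$ on $\Pi_L$. For a cell $w$, let $\mu_{t,w}$ be the law of $f(x_t)$ when $f\sim q_t(\cdot\mid w)$, and write $\mu_t$ for this law at the root. Define
$$\nu_{t,l}=\sum_{v\in\mathcal V_l}q_t(v)\,\mu_{t,v}\otimes\mu_{t,v},\qquad\nu_t=\frac1L\sum_{l=0}^{L-1}\nu_{t,l}.$$
The played pair will have law $\nu_t$.

For a function $u$ on actions, let $\partial u(a,b)=(u(a)-u(b))/\rho(a,b)$, with $\partial u(a,a)=0$. Given parameters $\lambda_l>0$, define the *width* of a pair $a,b\in\operatorname{supp}\mu_t$ by
$$\omega_{t,l}(a,b)=\max_u\Big\{u(a)-u(b)-\lambda_l\|\partial u\|^2_{L^2(\nu_t)}\Big\}\in[0,\rho(a,b)].\tag{5}$$
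The maximum is over $1$-Lipschitz functions on the finite set $\operatorname{supp}\mu_t$. The width measures how large a loss difference can be while remaining nearly invisible in the feedback. Choose a maximizer $u^*$ and set $\phi_{t,l}^{a,b}=2\lambda_l\,\partial u^*$.

### 4.2 Algorithm and regret upper bound

**Algorithm 1 (proper policy-tree FTRL).** Let $\psi(q)=\sum_{l<L}3\lambda_l\sum_{w\in\mathcal V_{l+1}}q(w)\ln q(w)$. In round $t$:

1. Let $q_t$ minimize $\langle\sum_{t'<t}\hat Y_{t'},q\rangle+\psi(q)$ over distributions on $\Pi_L$.
2. Draw $l_t$ uniformly from $\{0,\dots,L-1\}$ and draw $f_{t,1}\sim q_t$. Draw $f_{t,2}$ from $q_t$ conditioned on the cell of $\mathcal V_{l_t}$ containing $f_{t,1}$. Deploy both policies.
3. Observe $x_t$, and compute $Z_t=\partial\ell_t(A_{t,1},A_{t,2})$ from the feedback.
4. For each $l<L$ and each $w\in\mathcal V_{l+1}$ with parent $v$, set
$$\hat y_t(w)=\mathbb E_{(a,b)\sim\mu_{t,w}\otimes\mu_{t,v}}\big[\phi^{a,b}_{t,l}(A_{t,1},A_{t,2})\,Z_t-\omega_{t,l}(a,b)\big].$$
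Let $\hat Y_t(f)$ be the sum of $\hat y_t(w)$ over the $L$ non-root cells containing $f$.

**Theorem 5.** *Let $T\ge2$, $L=\lceil\log_2(T)/D\rceil$, and $\lambda_l=4\cdot2^{L(D-1)-lp}$. Algorithm 1 is proper and satisfies*
$$\mathrm{Reg}_T\lesssim\big(\ln^5T+C_\Pi\ln T\big)\,T^{1-1/D},$$
*with a constant depending only on $d$, $p$, and the covering constant of $\mathcal A$.*

The proof is in Appendix C. It bounds the average width using two sources of information. Chance collisions between independent policies reveal the loss within small action cells. Short chains of comparisons between nearby policies then link these cells together.

**Corollary 6 (finite classes).** *Under Assumption 1, the largest minimax regret of proper learners over classes with at most $(2T)^{18}$ policies is, up to logarithmic factors,*
$$T^{3/(6-d)}\ \text{ if }d\le\tfrac32,\qquad T^{1-1/(2d)}\ \text{ if }\tfrac32\le d\le2,\qquad T^{1-1/(d+2)}\ \text{ if }d\ge2.$$

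For $d\ge2$ this is the one-point rate. A second policy, or any fixed number of additional policies, does not improve the exponent.

## AI Disclosure

This manuscript, including its proofs, was produced by an AI system.

## Appendix A. Proof of Theorem 2

Hidden constants in this appendix depend only on $d$ and $\kappa$. By (2), taking $c$ small ensures that the shells in the construction are nonempty, that $K\ge8$, and that $K\gtrsim(\tau/s)^d$.

**Lemma 7.** *Each of the two terms in (3) is $\frac12$-Lipschitz.*

*Proof.* The tents in the first sum have disjoint supports. If $a$ and $a'$ lie in the supports of distinct tents centred at $z$ and $z'$, the two tent values add up to $s-\rho(a,z)-\rho(a',z')\le\rho(a,a')$. In every other case, at most one tent is involved.

In the second sum, at most $2^{d+1}\kappa$ tents of each level are nonzero at $a$ or $a'$. Its Lipschitz constant is therefore at most $2^{d+1}\kappa(n+2)/M=1/2$. ∎

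If the deployed policies have indices in $I$, we reveal the loss on the whole set $X=\{o\}\cup\{a_{t,j},b_{t,j}:j\in I\}$. This can only help the learner. Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

**Lemma 8.** *Fix $I$ with $|I|\le m$, and fix $i\notin I$. Let $Q^\pm$ be the law of $(x_t,\ell_t|_X)$ under $P_i$ given $\chi(t)=\pm1$. Then*
$$H^2(Q^+,Q^-)\lesssim n^3\tau^{-2d}m^2\theta^2s^{d+2}\big(r^{-2}+\theta s^{\bar d-2}\big).$$

*Proof.* The context has the same law under both measures, so we condition on it. The conditional laws agree unless $i$ is active and $a=a_{t,i}$ belongs to $X$.

In that case, let $R(a)=\rho(a,X\setminus\{a\})\in(s,1]$. Choose $j$ with $3\cdot2^{-j}\le R(a)<6\cdot2^{-j}$, so that $2\le j\le n+2$. Choose $z\in\mathcal N_j$ within $2^{-j}$ of $a$. The function $\mathrm{tent}_{z,2^{1-j}}$ exceeds $R(a)/6$ at $a$ and vanishes on the rest of $X$.

Flipping $y_{t,a}$ changes $\ell_t(a)$ by $s/2$ and changes nothing else on $X$. It therefore has the same effect as translating $\xi_{t,j,z}$ by some $\delta$ with $|\delta|\le3Ms/R(a)$. The square root of the noise density has a weak derivative of squared $L^2$ norm $\pi^2/4$. Hence this translation has $H^2\le\pi^2\delta^2/4$.

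We average over the other variables, using the joint convexity of $H^2$. Since the $i$th pair is independent of $X$, we obtain
$$H^2(Q^+,Q^-)\le23M^2s^2\,\frac\theta K\,\mathbb E\sum_{a\in X\cap S}R(a)^{-2}.\tag{6}$$

Each $a\in X\cap S$ belongs to an active pair. Both $o$ and the other member of that pair are farther than $\gamma r/2$ from $a$. Any closer point of $X$ belongs to another active pair.

A member of an active pair equals any given net point with probability at most $2\kappa^2/K$. This is clear for the first member. For the second, at most $\kappa(r/2s)^d$ sites lie within $r/2$ of the given point, and each shell has at least $(r/2s)^d/(2\kappa)$ points.

Moreover, grouping distances dyadically shows that every $z\in\mathcal N$ satisfies
$$\sum_{z'\in\mathcal N\setminus\{z\}}\rho(z,z')^{-2}\le\sum_{R=2^{-j}\in(s,1]}4\kappa(R/s)^dR^{-2}\lesssim n\,s^{-(d\vee2)}.$$
Distinct pairs are independent, so
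$$\mathbb E\sum_{a\in X\cap S}R(a)^{-2}\lesssim m\theta r^{-2}+m^2\theta^2n\,s^{-(d\vee2)}/K.$$
Substitute this into (6), using $M\lesssim n$, $K\gtrsim(\tau/s)^d$, and $d-(d\vee2)=\bar d-2$. ∎

**Lemma 9.** *Let $g_1,\dots,g_T$ be bounded real martingale differences with conditional second moments at most $v$. Let $\chi$ be an independent sequence of $k$-wise independent uniform signs. Then*
$$\mathbb E\,\Big|\mathbb E_\chi\prod_{t\le T}(1+\chi(t)g_t)-1\Big|\le2^{-k}e^{2Tv}.$$

*Proof.* For $\zeta\in\mathbb C$, let $\Lambda(\zeta)=\mathbb E_\chi\prod_t(1+\zeta\chi(t)g_t)$. By $k$-wise independence, $\Lambda(\zeta)=1+\sum_{j>k}c_j\zeta^j$ for some random coefficients $c_j$.

For fixed $\chi$ and $|\zeta|=2$, the conditional mean of $|1+\zeta\chi(t)g_t|^2$ is at most $1+4v$. Iterating this bound and applying Jensen's inequality gives $\mathbb E|\Lambda(\zeta)|\le e^{2Tv}$. Cauchy's formula then yields $\mathbb E|c_j|\le2^{-j}e^{2Tv}$. Sum over $j>k$. ∎

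*Proof of Theorem 2.* We bound the regret averaged over $P_i$, with $i$ uniform in $[4^n]$. By conditioning on its random seed, we may assume that the learner is deterministic. Let $E_i$ be the event that it ever deploys a policy with index $i$. The average of $P_0(E_i)$ is at most $mT/4^n\le1/16$.

Fix $i$, and stop the game just before such a policy is first deployed. The stopped history determines $E_i$. In each earlier round, the conditional law of the observation under $P_0$ is $Q=(Q^++Q^-)/2$. Let $g_t=dQ^+/dQ-1$, evaluated at the observation, and let $g_t=0$ after stopping.

Under $P_0$, the $g_t$ are martingale differences. Their conditional second moments are at most
$$\int\frac{(dQ^+-dQ^-)^2}{2(dQ^++dQ^-)}\le H^2(Q^+,Q^-)\le\frac k{4T},$$
by Lemma 8 and (4), provided that $c$ is small. The likelihood ratio of the stopped history under $P_i$ against $P_0$ is $\mathbb E_\chi\prod_t(1+\chi(t)g_t)$. Lemma 9 therefore gives
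$$P_i(E_i)-P_0(E_i)\le(\sqrt e/2)^k<1/16.$$
Thus the average of $P_i(E_i)$ is at most $1/8$.

Under $P_i$, given $\chi$, the past, and $x_t$, the mean loss of a point $z\in\mathcal N$ is
$$-\tfrac s4\,\chi(t)\,\mathbf 1\{i\text{ is active and }z=a_{t,i}\}.$$
The policy $\pi_{i,\chi}$ therefore has expected loss $-\theta s/8$ per round. Any deployed policy has conditional expected loss at least $-\theta s/4$. If it does not have index $i$, its action is independent of the $i$th pair, and the bound improves to $-\theta s/(4K)$. The average regret is thus at least
$$\frac{\theta sT}4\Big(\frac12-\frac18-\frac1K\Big)\ge\frac{\theta sT}{16}.$$
The contexts and losses are drawn independently of the learner, so some fixed sequence attains this bound. ∎

## Appendix B. Proofs of Section 3

*Proof of Proposition 4.* The contexts are infinite binary sequences. For each $r\in\{1,\frac12,\frac14,\dots\}$, let $s=\gamma r$ and $n=\lceil r^{-p}\rceil$, and choose an $s$-net $\mathcal N$. For each $z\in\mathcal N$, fix $z'\in\mathcal N(z,r)$, which exists by (2). For each $w\in\mathbb F_2^n$, include the policy $\pi_{z,w}$ that plays $z$ if $\langle w,x\rangle=0$ and plays $z'$ otherwise. The inner product uses the first $n$ bits of $x$.

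The policies with $r\le\epsilon/2$ are $\epsilon$-covered by $O(\epsilon^{-d})$ constant maps. There are $O(\epsilon^{-d}2^{(2/\epsilon)^p})$ other policies, so the class has entropy exponent $p$.

The class contains two distinct constant policies $z_1$ and $z_2$. The losses $\pm\rho(z_1,\cdot)$, with independent uniform signs, give the usual $\Omega(\sqrt T)$ bound.

For the other bound, let $T$ be large and take the largest $r$ with $n|\mathcal N|\ge32mT$. Then $r$ is of order $T^{-1/(d+p)}$. Draw the contexts uniformly, identify them with their first $n$ bits, and set
$$\ell_t=-\sum_{z\in\mathcal N}y_{t,z}\,\mathrm{tent}_{z,s/2}.$$
Under $P_0$, all signs are independent and uniform. Under $P_z$, we draw $w$ uniformly and replace $y_{t,z}$ by $(-1)^{\langle w,x_t\rangle}$.

Say that a round *probes* $z$ if the tent at $z$ is nonzero at a played action. Each round probes at most $m$ points, and their signs determine the feedback. Let $E_z$ be the event that more than $n/2$ rounds probe $z$. The average of $P_0(E_z)$ is at most $2mT/(n|\mathcal N|)\le1/16$.

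Under $P_z$, the sign $y_{t,z}$ is uniform given the history and $x_t$, unless $x_t$ lies in the span of the contexts of earlier rounds that probed $z$. Until $E_z$ occurs, this exception has probability at most $2^{-n/2}$ per round. Coupling the two histories gives $P_z(E_z)\le P_0(E_z)+T2^{-n/2}$.

For large $T$, the average of $P_z(E_z)$ is therefore at most $1/8$, and $n/2\le T/8$. The expected number of rounds probing $z$ is then at most $T/4$ on average. The other tents have mean zero, so the learner's expected loss is at least $-sT/8$. The policy $\pi_{z,w}$ has expected loss at most $-sT/4$. The regret is at least $sT/8$. ∎

*Proof of Theorem 3.* If $D=D_1$, apply Proposition 4. Otherwise we use $\Pi^\star$.

To bound its entropy, fix $\epsilon\le1$ and let $u=\epsilon^{-p}$. The constant policy $o$ covers all blocks with $n\ge u$. There are at most $2^{u+1}$ other blocks. If such a block has $nk\ge u$, then $r\le\epsilon$, and one policy per index covers the $\pi_{i,\chi}$. If $nk<u$, it contains at most $8^u$ policies $\pi_{i,\chi}$. The covering number is thus at most $1+2\cdot16^u\le e^{4u}$, as required.

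Let $T$ be large and $n=\lceil\log_2T\rceil$. On the contexts of one block, policies from other blocks act as the constant $o$, so Theorem 2 applies. Below, $C$ is a sufficiently large constant.

*Dense case, $D=D_2$.* Take
$$s=T^{-1/D},\qquad k=16\lceil s^{-p(1-\bar d/2)}\rceil,\qquad\theta=n^{-C}.$$
Then $r\ge(32n)^{-1/p}s^{1-\bar d/2}$. For large $T$, we have $2^{-n}\le s\le cr$ and $k\le2^n$. The left side of (4) is at most
$$2(32n)^{2/p}m^2\theta^2\,Ts^{d+\bar d}\le(32n)^{2/p}m^2n^{-2C}k.$$
So (4) holds, and the regret is at least $T^{1-1/D}/(16n^C)$.

*Sparse case, $D=D_3>D_2$.* Here $d<2$. Take
$$s=T^{-1/(6-d)},\qquad k=16,\qquad\theta=s^{2-d}n^{-C}.$$
Again $2^{-n}\le s\le cr$ for large $T$. The left side of (4) is at most $2(16n)^{2/p}m^2n^{-2C}$, so (4) holds. The regret is at least $Ts^{3-d}/(16n^C)=T^{1-1/D}/(16n^C)$. ∎

**Remark (external covers).** Theorem 2 remains true, with $32$ in place of $16$, if the learner may deploy any map within sup distance $s/4$ of the class. Replace $\ell_t$ by the function equal to $\ell_t(z)/2$ on $B(z,s/4)$ for each $z\in\mathcal N$. This function is $1$-Lipschitz, so it extends to $\mathcal A$. Each deployed map then has the same loss as a policy that it approximates. For $p<2$ and large $T$, this covers the leaves of the tree in Section 3 of Eldowa and Gaillard (2026).

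## Appendix C. Analysis of Algorithm 1

Write $\mathbb E_t$ for expectation given the past, and let $\bar\omega_{t,l}=\mathbb E_{\nu_{t,l}}\,\omega_{t,l}$.

### C.1 From widths to regret

**Lemma 10.** *Fix $t,l,a,b$, and let $G=\phi^{a,b}_{t,l}(A_{t,1},A_{t,2})Z_t$ and $\omega=\omega_{t,l}(a,b)$. Then*
$$|G|\le2\lambda_l,\qquad\big|\mathbb E_tG-\ell_t(a)+\ell_t(b)\big|\le\omega,\qquad\mathbb E_tG^2\le4\lambda_l\omega.$$

*Proof.* The first bound holds because $|\partial u^*|\le1$ and $|Z_t|\le1$. Write $\phi=\phi^{a,b}_{t,l}$ and work in $L^2(\nu_t)$. First-order optimality in (5) shows that every $1$-Lipschitz $u$ satisfies
$$u(a)-u(b)-\langle\phi,\partial u\rangle\le u^*(a)-u^*(b)-2\lambda_l\|\partial u^*\|^2=\omega-\frac{\|\phi\|^2}{4\lambda_l}.$$
Taking $u=\pm\ell_t$ gives the second bound. Taking $u=0$ gives the third. ∎

**Proposition 11.** *If $\lambda_l\ge r_l$ for all $l<L$, then*
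$$\mathrm{Reg}_T\le2^{-L}T+3\sum_{l<L}\lambda_l\ln|\mathcal V_{l+1}|+6\,\mathbb E\sum_{t\le T}\sum_{l<L}\bar\omega_{t,l}.$$

*Proof.* Let $w\in\mathcal V_{l+1}$ have parent $v$. Let $y_t(w)$ and $\Omega_t(w)$ be the means of $\ell_t(a)-\ell_t(b)$ and $\omega_{t,l}(a,b)$ under $\mu_{t,w}\otimes\mu_{t,v}$. These pairs satisfy $\omega_{t,l}\le r_l\le\lambda_l$, so Lemma 10 gives
$$y_t(w)-2\Omega_t(w)\le\mathbb E_t\hat y_t(w)\le y_t(w),\qquad|\hat y_t(w)|\le3\lambda_l,\qquad\mathbb E_t\hat y_t(w)^2\le10\lambda_l\Omega_t(w).\tag{7}$$
We also have $\sum_{w\in\mathcal V_{l+1}}q_t(w)\Omega_t(w)=\bar\omega_{t,l}$.

Next comes the standard analysis of the nested entropy. Let $\Phi_t=\min_q\{\langle\sum_{t'\le t}\hat Y_{t'},q\rangle+\psi(q)\}$. The minimizer $q_t$ has full support, and the Bregman divergence of $\psi$ is a weighted sum of relative entropies. Hence
$$\Phi_t-\Phi_{t-1}=\min_q\sum_{l<L}\sum_{w\in\mathcal V_{l+1}}q(w)\Big(\hat y_t(w)+3\lambda_l\ln\frac{q(w)}{q_t(w)}\Big).$$
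Minimize each level separately and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. This gives
$$\Phi_t-\Phi_{t-1}\ge\langle\hat Y_t,q_t\rangle-\sum_{l<L}\frac1{3\lambda_l}\sum_{w\in\mathcal V_{l+1}}q_t(w)\hat y_t(w)^2.$$
For every $f\in\Pi_L$, we have $\Phi_T\le\sum_t\hat Y_t(f)$. Moreover, $\Phi_0\ge-3\sum_l\lambda_l\ln|\mathcal V_{l+1}|$. By (7),
$$\mathbb E\sum_t\big(\langle\hat Y_t,q_t\rangle-\hat Y_t(f)\big)\le3\sum_l\lambda_l\ln|\mathcal V_{l+1}|+\frac{10}3\,\mathbb E\sum_{t,l}\bar\omega_{t,l}.$$

Along the path to $f$, the $y_t(w)$ telescope to $\ell_t(f(x_t))-\mathbb E_{\mu_t}\ell_t$. Both played actions have law $\mu_t$. By the first part of (7), the regret against $f$ exceeds the left side above by at most $2\,\mathbb E\sum_{t,l}\bar\omega_{t,l}$. Passing from $\Pi_L$ to $\Pi$ costs $2^{-L}T$. ∎

### C.2 Bounding the widths

**Lemma 12.** *For all $t$, all $l<L$, and all $J\in\{0,\dots,L\}$,*
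$$\bar\omega_{t,l}\lesssim L^3\Big(2^{-L}+\frac{4^{-l}2^{Jd}}{\lambda_l}+\frac1{\sqrt{\lambda_l}}\sum_{j=J}^{L-1}2^{j(d-3/2)}\Big).$$

*Proof.* Drop $t$ from the notation and write $\lambda=\lambda_l$. Apply the partition construction of Section 4.1 to $\mathcal A$. Level $j$ has $K_j\lesssim2^{jd}$ cells. Set
$$N=(L+2)K_J,\qquad h=2\lceil\log_2N\rceil\lesssim L,\qquad\alpha=\frac\lambda{4(h+1)L}.$$
Let $u$ be $1$-Lipschitz and let $\mathcal E=\|\partial u\|^2_{L^2(\nu)}$. The mean of $(\partial u)^2$ is at most $L\mathcal E$ under both $\nu_l$ and $\nu_0=\mu\otimes\mu$. Also, $\nu_l$ has both marginals equal to $\mu$ and is supported on pairs at distance at most $r_l$.

*Step 1: variation within a cell.* For $a\in\operatorname{supp}\mu$, let $C_j(a)$ be its cell at level $j$, and let $u_j(a)$ be the $\mu$-average of $u$ on that cell. The difference $u_{j+1}(a)-u_j(a)$ is the $\mu\otimes\mu$-average of $u(b)-u(b')$ on $C_{j+1}(a)\times C_j(a)$. This set has mass at least $\mu(C_{j+1}(a))^2$. The Cauchy–Schwarz and AM–GM inequalities give
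$$|u_{j+1}(a)-u_j(a)|\le r_j\min\Big\{1,\frac{\sqrt{L\mathcal E}}{\mu(C_{j+1}(a))}\Big\}\le\alpha\mathcal E+e_j(a),$$
where
$$e_j(a)=\min\Big\{r_j,\frac{Lr_j^2}{4\alpha\,\mu(C_{j+1}(a))^2}\Big\}.$$
Let $e=r_L+\sum_{j=J}^{L-1}e_j$. This function takes values in $[r_L,8]$ and does not depend on $u$. Since $|u-u_L|\le r_L$, and since a minimum is at most the geometric mean, we have
$$|u(a)-u_J(a)|\le L\alpha\mathcal E+e(a),\qquad\mathbb E_\mu e\le r_L+\sqrt{L/\alpha}\sum_{j=J}^{L-1}K_{j+1}r_j^{3/2}.\tag{8}$$

*Step 2: short paths between cells.* Define the *colour* $\bar e(a,b)$ as the smallest power of two that is at least $e(a)\vee e(b)$. There are at most $L+2$ colours, and $\mathbb E_{\nu_l}\bar e\le4\,\mathbb E_\mu e$. View a pair $(a,b)$ as an undirected edge, possibly a loop, between the vertices $(C_J(a),\bar e(a,b))$ and $(C_J(b),\bar e(a,b))$. There are at most $N$ vertices, and all edges of a path have the same colour.

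Draw edges $F_1,F_2,\dots$ independently from $\nu_l$. Let $\sigma(a,b)$ be the least $i\ge0$ such that $F_1,\dots,F_i$ contain a path of length at most $h$ between the endpoints of $(a,b)$. We claim that
$$\mathbb E_{(a,b)\sim\nu_l}\,\mathbb E\,\sigma(a,b)\le2N.\tag{9}$$

Call $F_{i+1}$ *new* if $F_1,\dots,F_i$ contain no such path between its endpoints. Since $F_{i+1}$ is an independent draw from $\nu_l$, the left side of (9) equals $\sum_{i\ge0}\mathbb P(F_{i+1}\text{ is new})$.

The new edges contain no cycle of length at most $h$, because the last edge of that cycle would not be new. Suppose that there were $2N$ of them. Repeatedly deleting vertices of degree at most two would leave a nonempty graph of minimum degree at least three. From any of its vertices, there would be more than $2^{h/2}\ge N$ non-backtracking walks of length $h/2$, all with distinct endpoints. This is impossible, which proves (9).

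*Step 3: combining the bounds.* Fix $(a,b)\in\operatorname{supp}\nu_l$, and take a simple path of length at most $h$ available at time $\sigma=\sigma(a,b)$. The function $u_J$ is constant on cells, so its differences telescope along the path. Apply (8) at $a$, at $b$, and at both ends of each edge. At all these points, $e\le\bar e(a,b)$. By Cauchy–Schwarz,
$$|u(a)-u(b)|\le2(h+1)\big(L\alpha\mathcal E+\bar e(a,b)\big)+r_l\Big(h\sum_{i\le\sigma}\partial u(F_i)^2\Big)^{1/2}.$$
Take expectations over the edges. By Jensen's inequality and Wald's identity, the last term contributes at most
$$r_l\sqrt{hL\mathcal E\,\mathbb E\sigma}\le\frac{\lambda\mathcal E}2+\frac{hLr_l^2\,\mathbb E\sigma}{2\lambda}.$$
Since $2(h+1)L\alpha=\lambda/2$, maximizing over $u$ in (5) gives
$$\omega_l(a,b)\le2(h+1)\,\bar e(a,b)+\frac{hLr_l^2\,\mathbb E\sigma(a,b)}{2\lambda}.$$
Averaging over $\nu_l$ and using (9), we obtain $\bar\omega_l\le8(h+1)\,\mathbb E_\mu e+hLNr_l^2/\lambda$. The second part of (8) completes the proof. ∎

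### C.3 Tuning

*Proof of Theorem 5.* Let $\Delta=2^{-L}$. Fix $l<L$ and write $r=2^{-l}$, so that $\lambda_l=4\Delta^{1-D}r^p$. We repeatedly use the fact that an inequality between two monomials in $r$ holds on an interval if it holds at both endpoints. In particular, $\lambda_l\ge r_l$ on $[\Delta,1]$, because $D\ge1\vee p$.

We show that $\bar\omega_{t,l}\lesssim L^4\Delta$. By Lemma 12, with $2^{-J}$ equal to $s$ rounded down to a power of two, it suffices to find $s\in[\Delta,1]$ such that
$$\text{(a)}\ \ r^{2-p}s^{-d}\le\Delta^{2-D},\qquad\text{(b)}\ \ r^{-p}\max\{s^{3-2d},\Delta^{3-2d}\}\le\Delta^{3-D}.$$
Condition (b) is not needed if $s=\Delta$, since the sum in Lemma 12 is then empty. Let $r_*=\Delta^{1-\bar d/2}$.

If $r\le r_*$, take $s=\Delta$. Condition (a) reads $D\ge D_1$ at $r=\Delta$, and it reads $D\ge D_2$ at $r=r_*$.

If $r>r_*$, then $d<2$, and we take $s=(r^2\Delta)^{1/(3-d)}\in[\Delta,1]$. Condition (a) reads $D\ge D_2$ at $r=r_*$, and it reads $D\ge D_3$ at $r=1$. Since $s^{3-2d}=r^2\Delta s^{-d}$, the first half of (b) follows from (a). The second half holds because
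$$r^{-p}\Delta^{3-2d}\le r_*^{-p}\Delta^{3-2d}=\Delta^{3-D_2}\le\Delta^{3-D}.$$

Finally, $\lambda_l\ln|\mathcal V_{l+1}|\lesssim C_\Pi\Delta^{1-D}$. Proposition 11 gives
$$\mathrm{Reg}_T\lesssim L^5\Delta T+C_\Pi L\Delta^{1-D},$$
and $\Delta$ is within a factor of two of $T^{-1/D}$. ∎

*Proof of Corollary 6.* The stated rates equal $T^{1-1/D(d,0)}$. The upper bound is Theorem 5 with $p=0$ and $C_\Pi=\ln|\Pi|$.

For the lower bound, use the block $\Pi(n,16,1,1)$ with $n=\lceil\log_2T\rceil$. It has at most $2^{18n}+1\le(2T)^{18}$ policies. Choose $s$ and $\theta$ as in the dense or sparse case of Appendix B, with $p=0$. In both cases the left side of (4) is at most $2m^2n^{-2C}$, so Theorem 2 applies. ∎
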